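# The Minimal Number of Terms in Expansions for Convolutions of Non-Central Multivariate Gamma Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the distribution functions of all convolutions of $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$-distributions with a fixed total shape, a bounded total non-centrality and all eigenvalues of the $\Sigma_k$ in $[1,\vartheta]$. The least number of fixed functions whose linear combinations approximate each of them uniformly within $\varepsilon$ is shown to be asymptotically $C_p(\vartheta)\log^p(1/\varepsilon)/p!$ as $\varepsilon\to0$. The constant is given explicitly by elliptic integrals, and an expansion attaining it is constructed. For fixed $p\ge2$ it grows like $\vartheta^{(p-1)/2}$, against $\vartheta^{p/2}$ for the best of Royen's three expansions. The convergence ratio $(\sqrt\vartheta-1)/(\sqrt\vartheta+1)$ of that expansion can be improved in every single dimension, but no smaller ratio is possible in all dimensions.

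## 1. Introduction

Throughout, $n\in\mathbb N_0^p$ is a multi-index with $|n|=\sum n_j$, $n!=\prod n_j!$ and $x^n=\prod x_j^{n_j}$. We write $(a)_m=\Gamma(a+m)/\Gamma(a)$, and $\langle x,y\rangle=\sum x_jy_j$ also for complex vectors. Matrices carry the spectral norm, and $\|\cdot\|_\infty$ is the supremum norm on $(0,\infty)^p$. The complete elliptic integrals of modulus $\kappa$ are $\mathbf K(\kappa)$ and $\mathbf E(\kappa)$, and a tilde marks the complementary modulus $\tilde\kappa=(1-\kappa^2)^{1/2}$. The letter $M$ stands for varying constants, which may depend on the fixed parameters $p,\alpha,\delta,\vartheta$ and on auxiliary numbers $r,\gamma$.

A convolution of non-central $p$-variate gamma distributions has the Laplace transform (L.t.)
$$\hat f(t)=\prod_k|I+\Sigma_kT|^{-\alpha_k}\operatorname{etr}\big(-\Sigma_kT(I+\Sigma_kT)^{-1}\Delta_k\big),\qquad T=\operatorname{diag}(t_1,\dots,t_p),\tag{1}$$
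with $\alpha_k>0$, covariance matrices $\Sigma_k>0$ and real non-centrality matrices $\Delta_k$ with non-negative eigenvalues. As in Royen (2007), the underlying measure may be signed. Its distribution function is denoted by $F$.

Fix $\alpha>0$, $\delta\ge0$ and $\vartheta>1$. Let $\mathcal F$ be the class of all these $F$, with any finite number of factors, for which
$$\sum\alpha_k=\alpha,\qquad\sum\|\Delta_k\|\le\delta,\qquad I\le\Sigma_k\le\vartheta I.$$
Any other range of eigenvalues is reduced to $[1,\vartheta]$ by a change of scale. The subclass $\mathcal F_1$ consists of the single central distributions with a one-factorial matrix $\Sigma=I+aa^{\mathsf T}$, $a^{\mathsf T}a\le\vartheta-1$. These are probability distributions for every $\alpha>0$. We put
$$\rho=\frac{\vartheta-1}{\vartheta+1},\qquad\beta=\frac{\sqrt\vartheta-1}{\sqrt\vartheta+1}.$$

Series for multivariate gamma distributions were given by Khatri, Krishnaiah and Sen (1977) and by Royen (1991). Royen (2007) carried three types of them over to (1) and turned them into integrals over $(-\pi,\pi]^p$. With suitable scale factors the first two types converge with the ratio $\rho$ per degree, and the third with the smaller ratio $\beta$. Laguerre expansions for another class of multivariate gamma convolutions are used by Laverny et al. (2021), and a recent survey is Ahmed et al. (2026).

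Each of the three series represents all members of $\mathcal F$ by one system of functions of $x$, with the parameters entering only through the coefficients. The same holds for any cubature formula with fixed nodes applied to the three integrals. Since the third type improves so much on the other two, it is natural to ask how far such improvements can go.

Let $N(\varepsilon,\mathcal F)$ be the least dimension of a space $\mathcal V$ of bounded measurable functions, real or complex, such that
$$\inf_{G\in\mathcal V}\|F-G\|_\infty\le\varepsilon\qquad\text{for all }F\in\mathcal F.$$
This is the inverse function of the Kolmogorov width of $\mathcal F$. It does not seem to have been studied for multivariate gamma distributions. Theorem 4 in section 5 states that, for fixed $p,\alpha,\delta,\vartheta$ and $\varepsilon\to0$,
$$N(\varepsilon,\mathcal F)\sim N(\varepsilon,\mathcal F_1)\sim\frac{C_p(\vartheta)}{p!}\log^p\frac1\varepsilon,\qquad C_p(\vartheta)=\int_0^\rho\frac{d\kappa}{\kappa\,\tilde\kappa^2\,\mathbf K(\tilde\kappa)^2\,\tau(\kappa)^{p-1}},\tag{2}$$
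where
$$\tau(\kappa)=\frac{\rho\tilde\rho}{\sqrt{\rho^2-\kappa^2}}\int_0^{\pi/2}\frac{\sqrt{1-\tilde\kappa^2\sin^2\varphi}}{1-\tilde\rho^2\sin^2\varphi}\,d\varphi.\tag{3}$$
Thus general covariance matrices, non-centrality and convolution together cost asymptotically nothing beyond the one-factorial central case. The number (2) is attained by a fourth expansion, which arises from the third by an orthogonal transformation of its weighted coefficients.

The closest earlier results concern widths of classes of bounded analytic functions. In one variable these are governed by the modulus of a condenser (Widom (1972)), and $1/C_1$ is the classical modulus of the unit disc slit along $[0,\rho]$. So the interest of (2) lies in $p\ge2$. In several variables Nivoche (2004), Zakharyuta (2011) and Bandtlow and Nivoche (2022) express such widths, under regularity conditions, by a Monge–Ampère capacity. Their theorems deal with the full unit ball of a space of analytic functions and leave the capacity to be computed. They are not used here.

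Sections 2 and 3 reduce the problem to the singular values of one integral operator on a real ball. The idea behind this step is the duality of Martineau and Aizenberg, see Andersson, Passare and Sigurdsson (2004). In section 4 the singular values are found from a commuting differential operator. This device was used by Slepian (1964) for the Fourier transform on a ball and by Bertero and Grünbaum (1985) for the finite Laplace transform. Katsevich and Tovbis (2012) used it for the exponentially small singular values of a truncated Hilbert transform.

## 2. The method

Put $z_j=(1+t_j)^{-1}$ and $\omega_j=(1-t_j)/(1+t_j)$. Let $H_n(x)$ be the distribution function of the signed measure with the L.t. $\prod z_j^\alpha\omega_j^{n_j}$. These are the functions of Royen's third expansion with the scale factor $1$.

In one variable we have $\omega^m/t=1/t-2\sum_{i<m}z\omega^i$. Here $z\omega^i$ is the L.t. of the Laguerre function $(-1)^ie^{-x}L_i(2x)$, which is bounded by $1$ in modulus. Convolution with the gamma density gives
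$$\|H_n\|_\infty\le\prod(2n_j+1).\tag{4}$$

We need a ball, a simplex and its dual set:
$$\mathcal B=\{\xi\in\mathbb R^p:|\xi|^2\le\rho\},\qquad\mathcal E=\Big\{s\in[0,\infty)^p:\sum s_j\le\rho\Big\},$$
$$\mathcal E^*=\{\omega\in\mathbb C^p:\langle s,\omega\rangle\ne1\text{ for all }s\in\mathcal E\}.$$
The set $\mathcal E^*$ is open, star-shaped with respect to $0$, and contains the polydisc $\max|\omega_j|<1/\rho$.

With $\nu=(p+1)/2$ define
$$a_n=\left(\frac{(\nu)_{2|n|}}{(2n)!}\right)^{1/2},\qquad w_n=\frac{(p)_{|n|}}{n!\,a_n}.$$
By Stirling's formula, the quotient of any two of the numbers
$$a_n,\qquad|n|!/n!,\qquad(p)_{|n|}/n!,\qquad(\alpha)_{|n|}/n!\tag{5}$$
is at most $M(1+|n|)^M$. Fix $r\in(\rho,1)$. The multinomial theorem then yields
$$\sum_{|n|\ge m}a_n\xi^{2n}\le Mr^m,\qquad\xi\in\mathcal B,\ m\ge0.\tag{6}$$

Let $L^2_e$ be the space of functions in $L^2(\mathcal B)$ which are even in every coordinate, and define $\mathcal A:L^2_e\to\ell^2(\mathbb N_0^p)$ by
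$$(\mathcal Ag)(n)=a_n\int_{\mathcal B}g(\xi)\,\xi^{2n}\,d\xi.$$
By (6) this operator is compact. Both $\mathcal A$ and $\mathcal A^*$ are injective, because polynomials are dense and a power series determines its coefficients. Hence there are real orthonormal bases $(g_i)$ of $L^2_e$ and $(e_i)$ of $\ell^2$ with
$$\mathcal Ag_i=\sigma_ie_i,\qquad\mathcal A^*e_i=\sigma_ig_i,\qquad\sigma_1\ge\sigma_2\ge\dots>0.$$
Let $\mathcal N(L)$ be the number of $\sigma_i>e^{-L}$. By (6), $\mathcal A$ is within $Mr^m$ of an operator of rank $\binom{m+p}p$, so that
$$\mathcal N(L)=O(L^p).\tag{7}$$

**Theorem 1.** *Let $B(\omega)=\sum b(n)\omega^n$ run through a family of functions which are holomorphic on $\mathcal E^*$ and uniformly bounded on each compact subset. Put*
$$c_i=\sum_ne_i(n)\,b(n)/w_n,\qquad\Phi_i=\sum_ne_i(n)\,w_nH_n.$$
*Then*
$$\sum_nb(n)H_n=\sum_{i=1}^\infty c_i\Phi_i,\tag{8}$$
*and $\|c_i\Phi_i\|_\infty\le M\sigma_i^{1-\gamma}$ for every $\gamma\in(0,1)$, with one constant $M$ for all $i$ and the whole family.*

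The functions $\Phi_i$ depend only on $p,\alpha,\vartheta$. The proof rests on the following estimate.

**Lemma 1.** *For such a family and any $\gamma>0$ there is an $M$ such that every polynomial $Q(s)=\sum_{|n|\le m}q_ns^n$ satisfies*
$$\Big|\sum_n\frac{n!}{(p)_{|n|}}\,q_n\,b(n)\Big|\le Me^{\gamma m}\,\|Q(\xi_1^2,\dots,\xi_p^2)\|_{L^2(\mathcal B)}.$$

**Proof.** The extremal function of a real convex body is continuous. By the Bernstein–Walsh inequality (Klimek (1991), chapter 5) there is therefore a complex neighbourhood of $\mathcal E$, independent of $Q$ and $m$, on which $|Q|\le e^{\gamma m/2}\max_{\mathcal E}|Q|$. Choose a bounded convex domain $U\supset\mathcal E$ with smooth boundary whose closure lies in this neighbourhood.

Since $0\in U$, the Cauchy–Leray formula for convex domains (Range (1986), chapter IV) can be written as
$$Q(s)=\int_{\partial U}Q(\zeta)\,\big(1-\langle s,\omega(\zeta)\rangle\big)^{-p}\,d\mu(\zeta),\qquad s\in U.$$
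Here $\mu$ is a finite complex measure, and $\langle s,\omega(\zeta)\rangle=1$ is the equation of the complex tangent hyperplane at $\zeta$. This hyperplane misses $U$, so $\omega(\partial U)$ is a compact subset of $\mathcal E^*$.

Comparison of the Taylor coefficients at $s=0$ shows that $\int\zeta^n\omega(\zeta)^{n'}d\mu$ equals $n!/(p)_{|n|}$ for $n'=n$ and vanishes otherwise. Consequently
$$\int_{\partial U}\zeta^nB(y\,\omega(\zeta))\,d\mu(\zeta)=y^{|n|}\frac{n!}{(p)_{|n|}}\,b(n)$$
for small $y$. Both sides are analytic near $[0,1]$, because $\mathcal E^*$ is star-shaped. Hence the identity holds for $y=1$. The sum in the lemma thus equals $\int Q(\zeta)B(\omega(\zeta))\,d\mu$, which is bounded by $Me^{\gamma m/2}\max_{\mathcal E}|Q|$.

By Markov's inequality on the ball, $|Q(\xi_1^2,\dots,\xi_p^2)|$ is at least half its maximum on a subset of $\mathcal B$ of volume at least $(m+1)^{-2p}/M$. So $\max_{\mathcal E}|Q|$ is at most $M(m+1)^p$ times the $L^2$-norm. ∎

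**Proof of theorem 1.** Given $i$, let $m$ be the least positive integer with $r^m\le\sigma_i$. From $\sigma_ie_i=\mathcal Ag_i$ and (6) we get $|e_i(n)|\le\min(1,Mr^{|n|-m})$. With (4) and (5) this gives
$$\sum_n|e_i(n)|\,w_n\|H_n\|_\infty\le Mm^M.\tag{9}$$

Cauchy's estimate on a polydisc with a radius between $1/r$ and $1/\rho$ shows that the terms of $c_i$ with $|n|>m$ contribute at most $Mr^m\le M\sigma_i$. The other terms form the sum in lemma 1 for $q_n=a_ne_i(n)$. By (6), the corresponding $Q(\xi_1^2,\dots,\xi_p^2)$ differs from $\mathcal A^*e_i=\sigma_ig_i$ by at most $Mr^m$, so its norm is at most $M\sigma_i$. Therefore $|c_i|\le Me^{\gamma m}\sigma_i$ for every $\gamma>0$. Together with (9) and $m=O(1+|\log\sigma_i|)$ this proves the asserted bound.

Finally, $b(n)/w_n=\sum_ic_ie_i(n)$, since $(e_i)$ is an orthonormal basis. The double series $\sum_{i,n}c_ie_i(n)w_nH_n$ converges absolutely by (7), (9) and the bound for $c_i$. Summation in both orders gives (8). ∎

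## 3. The fourth expansion and a lower bound

**Theorem 2.** *Every $F\in\mathcal F$ has an expansion $F=\sum c_i\Phi_i$ for which the bound of theorem 1 holds uniformly on $\mathcal F$. For every $\gamma\in(0,1)$ and all sufficiently large $L$,*
$$\mathcal N((1-\gamma)L)\le N(e^{-L},\mathcal F_1)\le N(e^{-L},\mathcal F)\le\mathcal N((1+\gamma)L),\tag{10}$$
*and the upper bound is achieved by a partial sum of this expansion.*

**Proof.** Let $Z=\operatorname{diag}(z_j)$, $\Omega=\operatorname{diag}(\omega_j)$ and $D_k=(\Sigma_k-I)(\Sigma_k+I)^{-1}$. Then $Z=(I+\Omega)/2$, $0\le D_k\le\rho I$ and
$$(I+\Sigma_kT)^{-1}=Z(I-D_k\Omega)^{-1}(I-D_k).$$
This gives Royen's third representation $\hat f=|Z|^\alpha B(\omega)$ with
$$B(\omega)=\prod_k\frac{|I-D_k|^{\alpha_k}}{|I-D_k\Omega|^{\alpha_k}}\operatorname{etr}\Big(\big(Z(I-D_k\Omega)^{-1}(I-D_k)-I\big)\Delta_k\Big).\tag{11}$$

We verify the assumption of theorem 1. For $\omega\in\mathcal E^*$ let $d(\omega)=\min_{s\in\mathcal E}|1-\langle s,\omega\rangle|>0$, and put $W=D_k^{1/2}\Omega D_k^{1/2}$. For a complex unit vector $u$ and $0\le y\le1$,
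$$u^*(I-yW)u=1-\langle s,\omega\rangle,\qquad s_j=y\,|(D_k^{1/2}u)_j|^2,$$
and this $s$ belongs to $\mathcal E$. Hence $\|(I-yW)^{-1}\|\le1/d(\omega)$. The formulas
$$\log|I-D_k\Omega|=-\int_0^1\operatorname{tr}\big(W(I-yW)^{-1}\big)dy,\qquad(I-D_k\Omega)^{-1}=I+D_k^{1/2}(I-W)^{-1}D_k^{1/2}\Omega$$
continue their left sides to $\mathcal E^*$, with local bounds independent of $D_k$. Since $\sum\alpha_k=\alpha$ and $\sum\|\Delta_k\|\le\delta$, the functions (11) are locally uniformly bounded on $\mathcal E^*$.

By (4) the series $\sum b(n)H_n$ converges uniformly, and it equals $F$ by uniqueness of the L.t. So theorem 1 applies. By (7), for any $\gamma_1\in(0,1)$ the terms with $\sigma_i\le e^{-(1+\gamma)L}$ have a sum bounded by $ML^pe^{-(1-\gamma_1)(1+\gamma)L}$. For small $\gamma_1$ and large $L$ this is less than $e^{-L}$, which proves the last inequality in (10). The middle one is trivial.

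For the first inequality, let $G$ be any bounded measurable function, and define $b(n;G)$ by
$$\sum_nb(n;G)\,\omega^n=\Big(\prod t_jz_j^{-\alpha}\Big)\int_{(0,\infty)^p}e^{-\langle t,x\rangle}G(x)\,dx,\qquad\max|\omega_j|<1.$$
Both $|t_j|/\operatorname{Re}t_j$ and $1/|z_j|$ are at most $2/(1-|\omega_j|)$. Cauchy's estimate with $|\omega_j|=1-1/(|n|+2)$ therefore gives
$$|b(n;G)|\le M(1+|n|)^{p(\alpha+1)}\|G\|_\infty.\tag{12}$$
The members $F_\xi$ of $\mathcal F_1$ correspond to $D=\xi\xi^{\mathsf T}$ with $\xi\in\mathcal B$. Since $|I-D\Omega|=1-\sum\xi_j^2\omega_j$, we have
$$b(n;F_\xi)=(1-|\xi|^2)^\alpha\,\frac{(\alpha)_{|n|}}{n!}\,\xi^{2n}.$$

Suppose that $\mathcal V$ approximates $\mathcal F_1$ within $e^{-L}$, and let $m$ be the least integer with $r^m\le e^{-L}$. Let $\mathcal RG\in\ell^2$ have the components $a_n\,n!\,b(n;G)/(\alpha)_{|n|}$ for $|n|\le m$, and $0$ otherwise. By (5) and (12) the linear map $\mathcal R$ has norm at most $ML^M$. In view of (6), each vector $(a_n\xi^{2n})_n$ with $\xi\in\mathcal B$ then lies within $ML^Me^{-L}$ of $\mathcal R\mathcal V$.

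Now $\mathcal Ag$ is the integral of these vectors against $g$. For the orthogonal projection $\Pi$ onto $\mathcal R\mathcal V$ it follows that $\|\mathcal A-\Pi\mathcal A\|\le ML^Me^{-L}$. Hence at most $\dim\mathcal V$ singular values exceed this bound, which is less than $e^{-(1-\gamma)L}$ for large $L$. ∎

## 4. The singular values

**Theorem 3.** *For every $p\ge1$ and $\vartheta>1$ we have $\mathcal N(L)\sim C_p(\vartheta)L^p/p!$ as $L\to\infty$.*

We first separate the variables and then prove two lemmas. All constants in this section depend only on $p$ and $\rho$.

By the choice of $a_n$, the operator $\mathcal A^*\mathcal A$ is the restriction to $L_e^2$ of the integral operator with the kernel $(1-\langle\xi,\zeta\rangle)^{-\nu}$. The space $L^2_e$ is an orthogonal sum of subspaces $\{Y(\xi)u(|\xi|^2)\}$, where $Y$ is a homogeneous harmonic polynomial of degree $2l$, even in every coordinate. For $p\ge2$ the degree $2l$ occurs $\binom{l+p-2}{p-2}$ times. For $p=1$ only $l=0$ occurs. Put
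$$\lambda=l+(p-2)/4.$$

The mean of $e^{\langle\xi,\zeta\rangle}Y(\zeta)$ over the unit sphere is given by the classical Bessel function formula
$$\frac{Y(\xi)}{4^l(p/2)_{2l}}\;{}_0F_1\big(2\lambda+1;|\xi|^2/4\big).$$
The mean of $(1-\langle\xi,\zeta\rangle)^{-\nu}Y(\zeta)$ is obtained on multiplying the term of degree $2l+2i$ by
$$(\nu)_{2l+2i}=(\nu)_{2l}\,4^i(\lambda+\tfrac34)_i(\lambda+\tfrac54)_i.$$
By the duplication formula, the result is $Y(\xi)J(|\xi|^2)$ times a positive constant depending only on $p$, where
$$J(y)=\frac{\Gamma(\lambda+\frac34)\Gamma(\lambda+\frac54)}{\Gamma(2\lambda+1)}\;{}_2F_1\big(\lambda+\tfrac34,\lambda+\tfrac54;2\lambda+1;y\big).$$
Up to a factor depending only on $p$, the $\sigma_i^2$ belonging to $Y$ are therefore the eigenvalues $\mu$ in
$$\mu\,u(y)=\int_0^\rho J(ys)\,u(s)\,s^{2\lambda}ds.\tag{13}$$

All Taylor coefficients of $J$ are positive. By the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants, $\det(J(y_is_j))>0$ for all increasing finite sequences in $(0,\rho)$. For a continuous symmetric kernel with this property, the theorem of Kellogg (1918) states that the eigenvalues $\mu_0>\mu_1>\dots>0$ are simple, and that the eigenfunction of $\mu_j$ has exactly $j$ zeros in the open interval (see also Pinkus (1996)). The weight in (13) is removed by the substitution $s\mapsto s^{2\lambda+1}$.

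Put $R(y)=(\rho-y)(\rho^{-1}-y)$ and $P(y)=y|R(y)|$.

**Lemma 2.** *Let $u$ be the eigenfunction of $\mu_j$, continued to $|y|<1/\rho$ by (13). Then $\psi=y^\lambda u$ can be normalized by $\psi(\rho)=1$, and for some real $\Lambda$*
$$(yR\psi')'+q\psi=0\ \text{ on }(0,1/\rho),\qquad q(y)=\Lambda-\frac{\lambda^2}y+\frac{15}{16}(y-\rho).\tag{14}$$
*Moreover,*
$$\lim_{y\uparrow1/\rho}P(y)\psi'(y)=(\rho^{-1}-\rho)/\mu_j.\tag{15}$$
*If $j\ge1$, then $\Lambda>\lambda^2/\rho$.*

**Proof.** With $\theta=y\,d/dy$ and $\Theta=(\theta+\lambda+\frac34)(\theta+\lambda+\frac54)$ consider
$$\begin{aligned}\mathcal Du&=y^{-2\lambda}\big(y^{2\lambda+1}Ru'\big)'+(\lambda+\tfrac34)(\lambda+\tfrac54)\,yu\\&=y^{-1}\theta(\theta+2\lambda)u+y\,\Theta u-(\rho+\rho^{-1})\,\theta(\theta+2\lambda+1)u.\end{aligned}$$
The hypergeometric equation reads $\theta(\theta+2\lambda)J=y\,\Theta J$. Hence
$$\mathcal D_yJ(ys)=(y+s)\,(\Theta J)(ys)-(\rho+\rho^{-1})\big(\theta(\theta+2\lambda+1)J\big)(ys),$$
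which is symmetric in $y$ and $s$. Also, $\mathcal D$ has polynomial coefficients and is symmetric on $C^2[0,\rho]$ for the weight $y^{2\lambda}$, since $y^{2\lambda+1}R$ vanishes at both ends. So $\mathcal D$ commutes with the operator in (13), and $\mathcal Du$ is a multiple of $u$ because $\mu_j$ is simple.

A zero of $u$ of order $i\ge1$ at $\rho$ would be a zero of $\mathcal Du$ of exact order $i-1$. Thus $u(\rho)\ne0$. Replacing $\theta$ by $\theta-\lambda$ we find
$$y^\lambda\mathcal Du=(yR\psi')'+\Big(\frac{15}{16}y-\frac{\lambda^2}y+(\rho+\rho^{-1})\lambda(\lambda+1)\Big)\psi,$$
and (14) follows.

By Gauss's formula, $(1-y)^2J'(y)\to1$ as $y\uparrow1$. Furthermore $\int_0^\rho(1-ys)^{-2}ds=(\rho^{-1}-y)^{-1}$, and the integrand concentrates at $s=\rho$ as $y\uparrow1/\rho$. Differentiation of (13) therefore gives
$$\mu_j\,(\rho^{-1}-y)\,u'(y)\to\rho^{2\lambda+1}u(\rho)=\rho^{\lambda+1}.$$
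In particular $u$ grows only logarithmically, and (15) follows.

If $\Lambda\le\lambda^2/\rho$, then $q<0$ on $(0,\rho)$, since $q$ is increasing. Starting from $\rho$, the identity $P\psi'(y)=\int_y^\rho q\psi$ then shows that $\psi\ge1$ on $(0,\rho)$. This forces $j=0$. ∎

**Lemma 3.** *Uniformly in $l$ and $j\ge1$,*
$$j=I_1+O(\log(2+\Lambda)),\qquad\tfrac12\log(1/\mu_j)=I_2+O(\log(2+\Lambda)),$$
*where*
$$I_1=\frac1\pi\int_0^\rho\sqrt{\frac{(\Lambda-\lambda^2/y)_+}{P(y)}}\,dy,\qquad I_2=\frac12\int_\rho^{1/\rho}\sqrt{\frac{\Lambda-\lambda^2/y}{P(y)}}\,dy.$$

**Proof.** Replacing $\Lambda-\lambda^2/y$ by $q$ changes the integrals by $O(1)$. We have $q'\ge15/16$ and $q(\rho)>0$. Hence $q^*=q(1/\rho)$ lies between $1/M$ and $\Lambda+M$, and $y_0=\inf\{y>0:q(y)>0\}$ is less than $\rho$. Put
$$V=P\psi',\qquad g=\sqrt{qP},\qquad d=d_0/q^*,$$
with a sufficiently small constant $d_0>0$. We use two facts.

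* As $P$ has only simple zeros, an interval of length at most $2d$ contributes $O(1)$ to $\int\sqrt{q_+/P}$.
* On $[y_0+d,\rho-d]$ and on $[\rho+d,\rho^{-1}-d]$, both $\log g$ and its total variation are $O(\log(2+\Lambda))$. Indeed, $q$ is monotone there with values in $[15d/16,q^*]$, and $P$ has at most two monotone pieces with values in $[d/M,M]$.

*The zeros.* On $(0,\rho)$ we have $V'=-q\psi$. On $(0,y_0]$ the function $V\psi$ is increasing, so $\psi$ has at most one zero there.

Between two zeros in $[y_0,\rho)$, let $|\psi|$ be maximal at $y_1$. Then $V(y_1)=0$, and $|V(y)|\le q^*|y-y_1|\,|\psi(y_1)|$ between these zeros. Move from $y_1$ to the right if $y_1\le\rho/2$, and to the left otherwise. Up to the distance $\rho/4$ we have $|y-y_1|\le MP(y)$, hence $|\psi'(y)|\le Mq^*|\psi(y_1)|$. So the two zeros are more than $2d$ apart if $d_0$ is small.

It remains to count the zeros in $[y_0+d,\rho-d]$, if this interval is not empty. There the angle $\varphi=\arg(V+\mathrm ig\psi)$ satisfies
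$$\varphi'=\sqrt{q/P}+(g'/g)\sin\varphi\cos\varphi.$$
The zeros of $\psi$ are the points where $\varphi$ passes a multiple of $\pi$, and it always does so upwards. Integration gives the first assertion.

*The growth.* On $(\rho,1/\rho)$ we have $V'=q\psi$ with $\psi(\rho)=1$ and $V(\rho)=0$. So $\psi$ and $V$ are positive and increasing. The function $X=V+g\psi$ satisfies $X'=\sqrt{q/P}\,X+g'\psi$, and therefore
$$\big|(\log X)'-\sqrt{q/P}\,\big|\le|g'|/g.\tag{16}$$
On $[\rho,\rho+d]$ we have $V\le q^*(y-\rho)\psi$, so that $\psi'\le Mq^*\psi$. Thus $1\le\psi\le M$ and $V\le M$ there, and $\log X(\rho+d)=O(\log(2+\Lambda))$.

Let $V_\infty$ be the limit (15), and put $y_2=\rho^{-1}-d$. For $y>y_2$,
$$\psi(y_2)\le\psi(y)\le\psi(y_2)+V_\infty\int_{y_2}^y\frac{ds}{P(s)}.$$
Inserting this into $V_\infty=V(y_2)+\int_{y_2}^{1/\rho}q\psi$ we obtain
$$V(y_2)+d\,q(y_2)\psi(y_2)\le V_\infty\le V(y_2)+d_0\psi(y_2)+Md_0V_\infty,$$
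where the last $M$ does not depend on $d_0$. For $Md_0\le1/2$ it follows that $\log V_\infty=\log X(y_2)+O(\log(2+\Lambda))$. Integration of (16) from $\rho+d$ to $y_2$, together with (15), gives the second assertion. ∎

**Proof of theorem 3.** We first relate $I_1$ to $I_2$. For $\lambda\ne0$ put $\eta=\lambda^2/\Lambda\in(0,\rho)$ and $\kappa^2=(\rho-\eta)/(\rho^{-1}-\eta)$, so that $0<\kappa<\rho$. Then $I_1=|\lambda|\chi$ and $I_2=|\lambda|\tau$ with
$$\chi=\frac1\pi\int_\eta^\rho\sqrt{\frac{y/\eta-1}{R(y)}}\,\frac{dy}y,\qquad\tau=\frac12\int_\rho^{1/\rho}\sqrt{\frac{y/\eta-1}{|R(y)|}}\,\frac{dy}y.$$
The substitution $\rho y=1-\tilde\rho^2\sin^2\varphi$ shows that $\tau$ is the function (3). It increases strictly from
$$\tau(0)=\operatorname{artanh}\tilde\rho=\log(1/\beta)$$
to $\infty$ as $\kappa$ runs from $0$ to $\rho$. Differentiation with respect to $\eta$ leads to complete integrals of the first kind:
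$$-\frac{d\chi}{d\eta}=\frac{\mathbf K(\kappa)}{\pi\,\eta^{3/2}\sqrt{\rho^{-1}-\eta}},\qquad-\frac{d\tau}{d\eta}=\frac{\mathbf K(\tilde\kappa)}{2\,\eta^{3/2}\sqrt{\rho^{-1}-\eta}}.$$
Write $\chi=h(\tau)$, and put $h=0$ to the left of $\tau(0)$. Then $h$ is continuous, and
$$h'(\tau(\kappa))=S(\kappa):=\frac{2\mathbf K(\kappa)}{\pi\mathbf K(\tilde\kappa)},\qquad S(0)=0,\qquad S'(\kappa)=\frac1{\kappa\,\tilde\kappa^2\,\mathbf K(\tilde\kappa)^2},\tag{17}$$
where the last formula is a form of Legendre's relation. So $h$ is non-decreasing and Lipschitz, and $I_1=|\lambda|\,h(I_2/|\lambda|)$.

For every $\lambda$, including $0$, the definitions of $I_1,I_2$ and the inequality $\Lambda>\lambda^2/\rho$ also give
$$I_1\le M\sqrt\Lambda,\qquad\sqrt\Lambda\le MI_2,\qquad\sqrt\Lambda\le M(I_1+|\lambda|).\tag{18}$$

Now we count. The subspace belonging to $Y$ is orthogonal to all $\xi^{2n}$ with $|n|<l$. By (6) its singular values are at most $Mr^l$, so only degrees $l=O(L)$ contribute to $\mathcal N(L)$. Let $\mathcal N_l(L)$ be the contribution of one such subspace.

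If the singular value with index $j\ge1$ exceeds $e^{-L}$, then lemma 3 and (18) give $\Lambda=O(L^2)$, $j=O(L)$ and $I_2\le L+O(\log L)$. The first index $j\ge1$ whose singular value is at most $e^{-L}$ is consequently also $O(L)$. For this index lemma 3 and the last inequality in (18) give $\Lambda=O(L^2)$, and then $I_2\ge L-O(\log L)$. Hence, uniformly in $l=O(L)$,
$$\mathcal N_l(L)=|\lambda|\,h(L/|\lambda|)+O(\log L)\quad\text{if }\lambda\ne0,\qquad\mathcal N_l(L)=O(L)\quad\text{if }\lambda=0.$$

For $p=1$ we have $|\lambda|=1/4$, and $\mathcal N(L)\sim S(\rho)L=C_1(\vartheta)L$. For $p\ge2$ we sum over $l$ with the multiplicities $\binom{l+p-2}{p-2}$. The error terms add up to $O(L^{p-1}\log L)$. The main terms form a Riemann sum in $x=\lambda/L$, so that
$$\frac{\mathcal N(L)}{L^p}\to\frac1{(p-2)!}\int_0^{1/\tau(0)}x^{p-1}h(1/x)\,dx=\frac1{(p-2)!}\int_{\tau(0)}^\infty\frac{h(\tau)}{\tau^{p+1}}\,d\tau=\frac1{p!}\int_0^\rho\frac{dS(\kappa)}{\tau(\kappa)^{p-1}}.$$
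The last step consists of two integrations by parts, with vanishing boundary terms. By (17) the last integral is $C_p(\vartheta)$. ∎

## 5. The minimal number of terms and a comparison with the third expansion

Take the third expansion with Royen's scale factor $v=\vartheta^{-1/2}$. Let $N_3(\varepsilon)=\binom{m+p}p$ be the number of terms in its shortest section $|n|\le m$ whose error is at most $\varepsilon$ throughout $\mathcal F$.

**Theorem 4.** *Let $p\ge1$, $\alpha>0$, $\delta\ge0$ and $\vartheta>1$.*

*(a) The relation (2) holds as $\varepsilon\to0$, and the partial sums of $\sum c_i\Phi_i$ attain it.*

*(b) The quotient $N(\varepsilon,\mathcal F)/N_3(\varepsilon)$ tends to $C_p(\vartheta)\log^p(1/\beta)$. This limit is less than $1$, and it decreases strictly to $0$ as $p$ increases.*

*(c) The smallest worst-case error on $\mathcal F$ with $\binom{m+p}p$ fixed functions is $\beta_p^{\,m+o(m)}$ as $m\to\infty$, where $\beta_p=\exp(-C_p(\vartheta)^{-1/p})$. We have $\beta_p<\beta$ for every $p$, and $\beta_p\to\beta$ as $p\to\infty$.*

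*(d) As $\vartheta\to\infty$ we have $C_1(\vartheta)\sim2\pi^{-2}\log\vartheta$, and for fixed $p\ge2$*
$$C_p(\vartheta)\sim\Big(\frac{\sqrt\vartheta}2\Big)^{p-1}\int_0^1\frac{\tilde\kappa^{\,p-3}\,d\kappa}{\kappa\,\mathbf K(\tilde\kappa)^2\,\mathbf E(\tilde\kappa)^{p-1}},$$
*where the integral is finite.*

**Proof.** Part (a) follows from theorems 2 and 3, because $\gamma$ in (10) is arbitrary.

(b) The third expansion has the functions $H_n(vx)$ and the generator (11) with $v\Sigma_k$ in place of $\Sigma_k$. Then $\|D_k\|\le\beta$. By Cauchy's estimate and (4), the error after degree $m$ is at most $\beta^{m+o(m)}$, uniformly on $\mathcal F$. For $\Sigma=\vartheta I$ and $\Delta=0$ the generator is $\prod((1-\beta)/(1-\beta\omega_j))^\alpha$, and (12), applied to the rescaled remainder, shows that the error is at least $\beta^{m+o(m)}$. Hence
$$N_3(\varepsilon)\sim\tau(0)^{-p}\log^p(1/\varepsilon)/p!\,,$$
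and the quotient tends to
$$C_p(\vartheta)\,\tau(0)^p=\tau(0)\int_0^\rho\Big(\frac{\tau(0)}{\tau(\kappa)}\Big)^{p-1}dS(\kappa).$$
Since $\tau$ is strictly increasing, this expression decreases strictly to $0$ in $p$.

It remains to show that its value $\tau(0)S(\rho)$ at $p=1$ is less than $1$. The arithmetic-geometric mean gives $\mathbf K(\kappa)<\pi/(2\sqrt{\tilde\kappa})$. By (17), therefore,
$$-\frac d{d\kappa}\frac1{S(\kappa)}=\frac{\pi^2}{4\kappa\tilde\kappa^2\mathbf K(\kappa)^2}>\frac1{\kappa\tilde\kappa}=-\frac d{d\kappa}\operatorname{artanh}\tilde\kappa.$$
Integration from $\rho$ to $1$ yields $1/S(\rho)>\tau(0)$.

(c) The first statement is the inversion of (2), and $\beta_p<\beta$ follows from (b). The finite measure $dS$ gives positive mass to every neighbourhood of $\kappa=0$, where $1/\tau$ is maximal. Hence $C_p(\vartheta)^{1/p}\to1/\tau(0)$.

(d) We have $\tilde\rho=2\sqrt\vartheta/(\vartheta+1)$. The case $p=1$ follows from $C_1=S(\rho)$ and $\mathbf K(\rho)\sim\log(4/\tilde\rho)$. By (3), $\tau(\kappa)/\tilde\rho$ decreases to $\mathbf E(\tilde\kappa)/\tilde\kappa$ as $\rho\uparrow1$. By monotone convergence, $\tilde\rho^{\,p-1}C_p(\vartheta)$ increases to the stated integral. For $p\ge2$ its integrand is $O(\kappa^{-1}\log^{-2}(1/\kappa))$ at $0$ and $O((1-\kappa)^{-1/2})$ at $1$. ∎

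**Remarks.** A cubature formula for any of the three $p$-variate integrals of Royen (2007), with nodes and scale factor common to $\mathcal F$, is a linear combination of one fixed function per node. So (2) is also an asymptotic lower bound for its number of nodes.

The results count functions which serve the whole class, for fixed $p$ and $\vartheta$ and small $\varepsilon$. They do not restrict expansions adapted to one given covariance matrix. The optimal functions $\Phi_i$ need not be products of univariate functions, and no claim is made about the arithmetic cost of computing them or their coefficients.
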